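\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Condition-Free and Superlinear Rates for a Stochastic Quasi-Newton Method without Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unconstrained minimization when gradient estimates are biased, are arbitrarily wrong with probability below $1/2$, and cannot be coupled through common random numbers. For strongly convex functions with condition number $Q$, Menickelly, Wild, and Xie proved that their quasi-Newton method needs $O(Q\ln(1/\eps))$ iterations, the rate of gradient descent. We give a Broyden-type method that learns curvature from gradients whose relative error is an absolute constant. At an additive cost of $O(n\ln Q)$ iterations in dimension $n$, it replaces the size of the Hessian in the complexity bound by the variation of the Hessian. The nonconvex bound improves in the same way. If the Hessian is Lipschitz, the linear rate is independent of $Q$ and $n$, and a slowly increasing accuracy gives a global, non-asymptotic superlinear rate. On ill-conditioned quadratics the method matches a new lower bound for deterministic methods. A second lower bound shows that a polynomial dependence on the variation of the Hessian is unavoidable, even in polylogarithmic dimension.
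\end{abstract}

\section{Introduction}

Quasi-Newton (QN) methods minimize a function $\phi:\R^n\to\R$ with the help of a matrix $B_k$ that stands in for the Hessian. After a step $s_k$ changes the gradient by $y_k$, the matrix is corrected so that
\begin{equation}\label{eq:secant}
B_{k+1}s_k=y_k .
\end{equation}
With exact gradients and a regular Hessian, this eventually gives superlinear convergence. Explicit local rates are proved in \cite{RN}, and global rates in \cite{JJM,MP}.

Stochastic QN methods usually evaluate both gradients in $y_k$ on the same sample, so that most of the noise cancels. Without such common random numbers (CRNs), nothing cancels. Suppose that $\phi$ is $L$-smooth and $\beta$-strongly convex, put $Q=L/\beta$, and let the gradients have relative error $\rho$. After a gradient step of length $\|\nabla\phi\|/L$, the noise in $y_k$ can be $\rho Q$ times the weakest curvature signal $\beta\|s_k\|$. This suggests that \eqref{eq:secant} is informative only when $\rho$ is of order $1/Q$.

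Menickelly, Wild, and Xie \cite{MWX} analyzed a CRN-free QN method, Q-SASS, which combines the step search of \cite{JSX} with a safeguarded L-BFGS matrix. Let $\Delta_0$ bound the initial optimality gap, and let $\eps_g$ and $\eps_f$ be the irreducible errors in gradients and function values. Their high-probability iteration bounds are at best
\begin{equation}\label{eq:old}
O(L\Delta_0/\eps^2)\quad\text{(nonconvex)},\qquad O(Q\ln(\Delta_0/\eps))\quad\text{(strongly convex)}.
\end{equation}
They require $\eps\gtrsim\max\{\eps_g,\sqrt{L\eps_f}\}$ and $\eps\gtrsim\max\{\eps_g^2/\beta,Q\eps_f\}$, respectively. These bounds show no gain from curvature information, and the authors argue that a non-asymptotic superlinear rate should not be expected with their oracles.

Later work allows less reliable oracles \cite{SX} and replaces $Q$ by $\sqrt Q$ under additional conditions on the errors \cite{ZLHG}; see \cite{BCS} for a survey. In high dimension, even a small relative error degrades the accelerated rate \cite{VG}. Cutting-plane methods with exact gradients depend only logarithmically on $Q$ \cite{NY,AllDim}, but an inexact cut can remove the minimizer once $\rho$ exceeds order $Q^{-1/2}$. For QN methods with errors, there are local results that start from a good Hessian approximation \cite{DW}, and global linear rates that depend on the conditioning \cite{XBN,SXBN}. We know of no earlier gradient method whose complexity is logarithmic in $Q$ at a constant relative error, even on quadratics.

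\subsection{Motivation: the cost of accuracy}

The application in \cite{MWX} is to variational quantum algorithms, where measurement noise cannot be replayed and accuracy is bought by averaging. A relative error $\rho$ costs a number of samples proportional to $\rho^{-2}$. A method that saves a factor $Q$ in iterations by requesting $\rho=1/Q$ therefore gains nothing in samples. The useful question is whether curvature can be learned at a \emph{fixed} relative accuracy.

For example, suppose that single samples are unbiased with variance at most $\varsigma^2\|\nabla\phi(x)\|^2$, as in the multiplicative noise experiments of \cite{MWX}. An oracle call at fixed accuracy then costs $O(1+\varsigma^2)$ samples. For fixed $\varsigma$, accelerated stochastic gradient descent uses $O(\sqrt Q\ln(1/\eps))$ samples \cite{VBS}. The fixed-accuracy bounds below become sample bounds after multiplication by one logarithmic factor.

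\subsection{Contributions}

We use the first-order oracle of \cite{MWX} and no function values. Let $\omega$ be the Lipschitz constant of $\nabla\phi(x)-Ax$, where $A$ is a matrix unknown to the algorithm. The choice $A=0$, $\omega=L$ is always available. It recovers the orders in \eqref{eq:old}, with no restriction involving $\eps_f$. The upper bounds below hold with high probability.

\begin{enumerate}
\item For nonconvex $\phi$ and $\eps\gtrsim\eps_g$, fixed relative accuracy gives $O(n\ln(2+L/\omega)+\omega\Delta_0/\eps^2)$ iterations (Theorem~\ref{thm:nc}).
\item For strongly convex $\phi$ and $\eps\gtrsim\eps_g^2/\beta$, only the values of $\omega$ on shrinking balls around the minimizer matter (Theorem~\ref{thm:sc}). With an $L_2$-Lipschitz Hessian, the bound at fixed relative accuracy is
\[
O\Big(n\ln(2Q)+L_2\sqrt{\Delta_0/\beta^3}+\ln(\Delta_0/\eps)\Big).
\]
\item With a Lipschitz Hessian and relative accuracy of order $k^{-1/2}$ at iteration $k$, the gradient norm decays like $k^{-k/4}$ after an explicit burn-in, until the bias becomes significant (Theorem~\ref{thm:fast}).
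\item On ill-conditioned quadratics, the optimal number of gradients of small relative error $\rho$ for a deterministic method is
\[
\Theta\Big(\frac{n\ln Q+\ln(\Delta_0/\eps)}{\ln(1/\rho)}\Big),
\]
and our method attains it (Theorem~\ref{thm:lbq}). For general smooth strongly convex functions, every method that uses only gradients of fixed relative accuracy needs a power of $Q$, already in dimension $O(\ln^2Q)$ (Theorem~\ref{thm:lbg}).
\end{enumerate}

Our method has costs that Q-SASS does not. It stores dense matrices, takes problem constants as input, and makes logarithmically many oracle calls per iteration. We have not optimized the numerical constants.

Section~\ref{sec:setting} states the assumptions, and Section~\ref{sec:alg} gives the algorithm. Upper bounds are in Section~\ref{sec:analysis} and lower bounds in Section~\ref{sec:lower}.

\section{Problem Setting and Oracles}\label{sec:setting}

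The following three assumptions are taken from \cite{MWX}.

\begin{assumption}\label{as:smooth}
The function $\phi$ has a lower bound $\phi^*$ and an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:sc}
The function $\phi$ is $\beta$-strongly convex, with $\beta>0$.
\end{assumption}

Under Assumption~\ref{as:sc}, $x^*$ is the minimizer and $\phi^*=\phi(x^*)$. When it is not imposed, we set $\beta=0$. Throughout, $\Delta_0\ge\phi(x_0)-\phi^*$.

\begin{assumption}[Probabilistic first-order oracle]\label{as:oracle}
There are constants $\eps_g,\tau,\kappa\ge0$ and $\delta\in[0,1/2)$ such that a call with inputs $x$ and $\alpha>0$ returns a vector $g$ with
\[
\|g-\nabla\phi(x)\|\le\max\{\eps_g,\min\{\tau,\kappa\alpha\}\|g\|\}
\]
with probability at least $1-\delta$, conditionally on all earlier calls.
\end{assumption}

A call has \emph{relative accuracy} $\rho$ if $\min\{\tau,\kappa\alpha\}\le\rho$. Theorems~\ref{thm:nc} and~\ref{thm:sc} use a single value of $\alpha$.

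We next measure how far $\phi$ is from a quadratic.

\begin{definition}
A \emph{curvature model} consists of a symmetric matrix $0\preceq A\preceq LI$ and a nondecreasing function $\omega:(0,\infty)\to[0,2L]$ such that
\begin{equation}\label{eq:model}
\|\nabla\phi(x')-\nabla\phi(x)-A(x'-x)\|\le\omega(r)\|x'-x\|
\end{equation}
whenever $x$ and $x'$ are within distance $r$ of $x^*$. In the nonconvex case, $\omega$ is a positive constant and \eqref{eq:model} must hold on all of $\R^n$.
\end{definition}

This is not an additional assumption, since $(0,L)$ is always a curvature model. Under Assumption~\ref{as:sc}, an $L_2$-Lipschitz Hessian gives the model
\begin{equation}\label{eq:liphess}
A=\nabla^2\phi(x^*),\qquad \omega(r)=\min\{L_2r,2L\}.
\end{equation}

\section{A CRN-Free Quasi-Newton Algorithm with Space Dilation}\label{sec:alg}

We remove gross errors by the selection rule of Nemirovski and Yudin \cite{NY}. Fix a failure probability $\gamma\in(0,1)$ and a nonincreasing sequence $\rho_k\in(0,1/2000]$. To \emph{estimate} a gradient at iteration $k$, make
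\[
q_k=\big\lceil 2(1-2\delta)^{-2}\ln\big(4(k+1)^2/\gamma\big)\big\rceil
\]
calls with relative accuracy $\rho_k$. For each output, find the smallest ball centered there that contains more than half of the outputs. Return an output whose ball is smallest.

Besides $B_k$, the method maintains a matrix $P_k$. It performs Broyden's update \cite{Broyden} in the coordinates defined by $P_k$. It then dilates these coordinates along the step, by a factor proportional to the signal-to-noise ratio of the secant pair. The matrix $B_k$ need not be symmetric or invertible.

\begin{algo}[Broyden step search with space dilation]\label{alg}
The input is $x_0$, $\beta$, $\eps_g$, $\omega$, a radius $r_0>0$, and $\lambda_0\ge800\,\omega(r_0)$. Set $B_0=0$ and $P_0=I$. For $k=0,1,\dots$, put $\mu_k=\lambda_k+\beta$ and do the following.
\begin{enumerate}
\item \textbf{Compute a trial step.} Estimate $\nabla\phi(x_k)$ by $g_k$, and stop if $g_k=0$. Let $s_k=-(B_k+\lambda_kI)^{-1}g_k$, shortened if necessary to length $2\|g_k\|/\mu_k$. If $B_k+\lambda_kI$ is singular, let $s_k$ be a null vector of that length.
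\item \textbf{Measure the misfit.} Estimate $\nabla\phi(x_k+s_k)$ by $g_k^+$. Set $y_k=g_k^+-g_k$, $e_k=y_k-B_ks_k$, $\theta_k=\|e_k\|/\|g_k\|$, and
\[
\xi_k=\max\Big\{5\rho_k,\frac{3\eps_g}{\|g_k\|},\frac{2\omega(r_k)}{\mu_k}\Big\},\qquad
t_k=\max\Big\{1,\frac{\theta_k}{3\xi_k(5+\theta_k)}\Big\}.
\]
\item \textbf{Update the matrices.} If $t_k=1$, keep both. Otherwise put $\sigma_k=\|P_k^{-1}s_k\|$ and $z_k=P_k^{-1}s_k/\sigma_k$, and set
\[
B_{k+1}=B_k+\sigma_k^{-1}e_kz_k^\top P_k^{-1},\qquad P_{k+1}=P_k\big(I+(t_k-1)z_kz_k^\top\big).
\]
\item \textbf{Test the step.} If $\theta_k\le1/8$, the iteration is \emph{successful}, and
\[
x_{k+1}=x_k+s_k,\qquad r_{k+1}=\Big(1-\frac{\beta}{20\mu_k}\Big)r_k,\qquad \lambda_{k+1}=\max\{\lambda_k/2,\,800\,\omega(r_{k+1})\}.
\]
Otherwise it is \emph{unsuccessful}, and $x_k$, $r_k$, and $\lambda_k$ are kept.
\end{enumerate}
\end{algo}

By induction, $\lambda_k$ is nonincreasing, $\lambda_k\ge800\,\omega(r_k)$, and $\mu_{k+1}\ge\mu_k/2$.

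Several ingredients are classical. Space dilation goes back to Shor \cite{Shor}, and volume arguments for rescaling appear in work on the perceptron \cite{DV}. Step~3 is related to weighted recursive least squares and to the projected Broyden updates of \cite{GS}. Rump \cite{Rump} builds preconditioners for very ill-conditioned matrices by repeated low-precision corrections. Step~4 resembles the relative-error test for proximal steps in \cite{SS}.

\section{Analysis and complexity results}\label{sec:analysis}

\subsection{General analysis framework}

Write $G_k=\|\nabla\phi(x_k)\|$. As in \cite{MWX}, the stopping time $T_\eps$ is the first $k$ with $G_k\le\eps$ in the nonconvex case, and the first $k$ with $\phi(x_k)-\phi^*\le\eps$ in the strongly convex case. An accepted step may increase $\phi$, so we measure progress by
\[
V_k=\phi(x_k)-\phi^*+\frac{G_k^2}{8\mu_k}.
\]
Unsuccessful iterations leave $V_k$ unchanged. Since $G_0^2\le2L\Delta_0$, we have $V_0\le\frac54\Delta_0$ whenever $\lambda_0\ge L$.

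\begin{definition}
Iteration $k$ is \emph{true} if each of its two estimates $g$ has error at most $\max\{3\eps_g,5\rho_k\|g\|\}$. It is \emph{regular} if it is true, $G_k>1300\,\eps_g$, and \eqref{eq:model} holds for the pair $x_k$, $x_k+s_k$ with $r=r_k$.
\end{definition}

If iteration $k$ is true and $\|g_k\|\le1200\,\eps_g$, then $G_k\le1203\,\eps_g$. Hence every true iteration with $G_k>1300\,\eps_g$ satisfies
\begin{equation}\label{eq:gG}
\|g_k\|>1200\,\eps_g,\qquad \|g_k-\nabla\phi(x_k)\|\le\|g_k\|/400.
\end{equation}

\begin{lemma}\label{lem:true}
With probability at least $1-\gamma$, all iterations are true.
\end{lemma}
\begin{proof}
A call at $x$ that satisfies the inequality in Assumption~\ref{as:oracle} has error at most $b=\max\{\eps_g,\frac43\rho_k\|\nabla\phi(x)\|\}$. By the Azuma--Hoeffding inequality, more than half of the $q_k$ calls do so, except with probability $\exp(-q_k(1-2\delta)^2/2)\le\gamma/(4(k+1)^2)$. The selected ball then has radius at most $2b$ and contains one of these outputs. Its center $g$ therefore has error at most $3b=\max\{3\eps_g,4\rho_k\|\nabla\phi(x)\|\}$. An error of at most $4\rho_k\|\nabla\phi(x)\|$ is at most $5\rho_k\|g\|$. A union bound over two estimates per iteration finishes the proof.
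\end{proof}

The rest of this section works on the event of Lemma~\ref{lem:true}.

\begin{proposition}\label{prop:one}
Every regular iteration has the following properties.
\begin{enumerate}
\item With $\zeta_k=\xi_k(5+\theta_k)\|g_k\|$, we have $\|y_k-As_k\|\le\zeta_k$ and $\zeta_k\ge\frac{25}{2}\rho_k\mu_k\|s_k\|$.
\item If it is unsuccessful, then $t_k\ge1/(123\,\xi_k)>3$.
\item If it is successful, then $V_{k+1}\le V_k-G_k^2/(16\mu_k)$.
\item In both cases, $G_{k+1}\le123\max\{\xi_k,\lambda_k/\mu_k\}\,t_kG_k$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:one}. Thus each regular iteration either makes progress or dilates the space. The main step of the analysis is to bound the total dilation. For $\nu>0$, define
\[
D(\nu)=\frac n2\ln\Big(1+\frac{\|A\|_F^2}{n\nu^2}\Big)\le n\ln\Big(1+\frac L\nu\Big).
\]

\begin{proposition}[Total dilation]\label{prop:dil}
Suppose that iterations $0,\dots,k-1$ are regular and that $0<\nu\le\frac{25}{2}\rho_i\mu_i$ for all $i<k$. Then $\sum_{i<k}\ln t_i\le D(\nu)$. In particular, at most $D(\nu)$ of these iterations are unsuccessful.
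\end{proposition}
\begin{proof}
Let $E_i=(B_i-A)P_i$. We claim that $\|E_i\|_F^2+3\nu^2\|P_i\|_F^2$ is nonincreasing. Consider an iteration with $t_i>1$, and drop its index. For $w\perp z$ we have $P^+w=Pw$ and $E^+w=Ew$. Both Frobenius norms therefore change only through the images of $z$.

We have $Pz=s/\sigma$, $P^+z=ts/\sigma$, $B^+s=y$, and $\|e\|=3t\zeta$. By Proposition~\ref{prop:one}(1),
\[
\|Ez\|=\frac{\|Bs-As\|}{\sigma}\ge\frac{\|e\|-\zeta}{\sigma}\ge\frac{2t\zeta}{\sigma},\qquad
\|E^+z\|=\frac{t\|y-As\|}{\sigma}\le\frac{t\zeta}{\sigma}.
\]
So $\|E\|_F^2$ decreases by at least $3t^2\zeta^2/\sigma^2$, while $\|P\|_F^2$ increases by at most $t^2\|s\|^2/\sigma^2$. The claim follows from $\zeta\ge\nu\|s\|$.

Consequently $\|P_k\|_F^2\le n+\|A\|_F^2/(3\nu^2)$. The arithmetic--geometric mean inequality gives
\[
\prod_{i<k}t_i=\det P_k\le\big(\|P_k\|_F^2/n\big)^{n/2}\le e^{D(\nu)}.
\]
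Finally, $\ln t_i>1$ on unsuccessful iterations.
\end{proof}

This argument compares the noise with the current prediction error $e_k$, rather than with $\beta\|s_k\|$. That is why a constant relative accuracy is enough.

\subsection{Nonconvex functions}

\begin{theorem}[Iteration complexity for nonconvex functions]\label{thm:nc}
Let Assumptions~\ref{as:smooth} and~\ref{as:oracle} hold, and let $(A,\omega)$ be a curvature model. Run Algorithm~\ref{alg} with $\beta=0$, $\rho_k=1/2000$, and $\lambda_0=\max\{L,800\,\omega\}$. With probability at least $1-\gamma$, for every $\eps>1300\,\eps_g$,
\[
T_\eps\le D(\omega)+\log_2\frac{2L}{\omega}+16000\,\frac{\omega\Delta_0}{\eps^2}.
\]
\end{theorem}
\begin{proof}
All iterations before $T_\eps$ are regular, and $\frac{25}2\rho_k\mu_k\ge5\omega$. By Proposition~\ref{prop:dil}, at most $D(\omega)$ are unsuccessful. At most $\log_2(2L/\omega)$ successful iterations have $\lambda_k>800\,\omega$. Each remaining one reduces $V_k$ by at least $\eps^2/(12800\,\omega)$. Since $0\le V_k\le\frac54\Delta_0$, the bound follows.
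\end{proof}

For $A=0$ we have $D=0$, and this is the first bound in \eqref{eq:old}. If $\phi$ is an unknown stiff convex quadratic plus a function with an $\omega$-Lipschitz gradient, the stiffness enters only through a logarithm.

\subsection{Strongly convex functions}

In this subsection Assumptions~\ref{as:smooth}--\ref{as:oracle} hold and $(A,\omega)$ is a curvature model. Unless stated otherwise, we initialize with
\begin{equation}\label{eq:init}
r_0=9\sqrt{\Delta_0/\beta},\qquad\lambda_0=\max\{L,800\,\omega(r_0)\}.
\end{equation}
We first check that the trial points stay where \eqref{eq:model} applies.

\begin{proposition}\label{prop:loc}
If $G_i>1300\,\eps_g$ for all $i<k$, then these iterations are regular, and $r_i\ge8\sqrt{V_i/\beta}$ for all $i\le k$. Each successful one satisfies
\begin{equation}\label{eq:contract}
V_{i+1}\le\Big(1-\frac{\beta}{10\mu_i}\Big)V_i.
\end{equation}
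Moreover, at most $\log_2(3200Q)$ successful iterations have $\lambda_i>\max\{\beta,800\,\omega(r_i)\}$.
\end{proposition}
\begin{proof}
The bound on $r_0$ follows from $V_0\le\frac54\Delta_0$. Suppose that it holds for $r_i$. Strong convexity and \eqref{eq:gG} give
\[
\|x_i-x^*\|\le\sqrt{2V_i/\beta},\qquad \|s_i\|\le2.01\,G_i/\mu_i\le5.7\sqrt{V_i/\beta}.
\]
So $x_i$ and $x_i+s_i$ lie within $r_i$ of $x^*$, and the iteration is regular. Strong convexity also gives $V_i\le5G_i^2/(8\beta)$, so Proposition~\ref{prop:one}(3) implies \eqref{eq:contract}. The inequality $\sqrt{1-a}\le1-a/2$ completes the induction.

For the last claim, such a value $\lambda_i$ is either $\lambda_0$ or half the value at the previous successful iteration. These values therefore fall by a factor of at least two each time, and they lie in $(\beta,1600L]$.
\end{proof}

For a target accuracy satisfying
\begin{equation}\label{eq:floor}
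10^6\,\eps_g^2/\beta<\eps<\Delta_0,
\end{equation}
put
\[
r_\eps=\sqrt{\eps/\beta},\qquad W_\eps=\frac1\beta\int_{r_\eps}^{2r_0}\frac{\omega(r)}{r}\,dr .
\]

\begin{theorem}[Iteration complexity for strongly convex functions]\label{thm:sc}
Run Algorithm~\ref{alg} with \eqref{eq:init} and $\rho_k=1/2000$. With probability at least $1-\gamma$, for every $\eps$ satisfying \eqref{eq:floor},
\[
T_\eps\le D(\beta/160)+\log_2(3200Q)+20\ln(81\Delta_0/\eps)+16000\,W_\eps .
\]
\end{theorem}
\begin{proof}
Before $T_\eps$ we have $G_k^2>2\beta\eps>(1300\,\eps_g)^2$, so Proposition~\ref{prop:loc} applies. Since $\frac{25}2\rho_k\mu_k\ge\beta/160$, at most $D(\beta/160)$ iterations are unsuccessful. All but $\log_2(3200Q)$ of the successful ones have $\mu_k\le2\beta+800\,\omega(r_k)$. For each of these, using $r_k\le2r_{k+1}$,
\[
1\le\frac{20\mu_k}{\beta}\ln\frac{r_k}{r_{k+1}}\le\int_{r_{k+1}}^{r_k}\Big(40+16000\,\frac{\omega(2r)}{\beta}\Big)\frac{dr}{r}.
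\]
The intervals do not overlap. They lie in $[r_\eps,r_0]$, because $r_k\ge8\sqrt{V_k/\beta}>8r_\eps$. Summing gives the result.
\end{proof}

The model $(0,L)$ gives the second bound in \eqref{eq:old}. For every model, $D(\beta/160)\le n\ln(161Q)$. For the model \eqref{eq:liphess} we have $W_\eps\le2L_2r_0/\beta$, so the coefficient of $\ln(1/\eps)$ is an absolute constant.

Knowledge of $\omega$ can be traded for an additive term. The following corollary is proved in Appendix~\ref{app:adapt}.

\begin{corollary}\label{cor:adapt}
A restarted version of Algorithm~\ref{alg} with $\rho_k=1/2000$, which is given $L$ and $\beta$ but not $\omega$, $\Delta_0$, or $\eps_g$, has the following property. With probability at least $1-\gamma$, for every curvature model and every $\eps$ satisfying \eqref{eq:floor},
\[
T_\eps=O\big(n\ln^2(2Q)+\ln(\Delta_0/\eps)+W_\eps\big).
\]
\end{corollary}

If $\phi$ is twice continuously differentiable near $x^*$, there is a model with $\omega(r)\to0$ as $r\to0$, and then $W_\eps=o(\ln(1/\eps))$. For $\eps_g=0$, the asymptotic rate is thus independent of $Q$ and $n$ for every such function.

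We now show how the rate improves with the accuracy.

\begin{theorem}[Dependence on accuracy and superlinear convergence]\label{thm:fast}
In each case below, with probability at least $1-\gamma$, the stated bound holds for every $k$ such that $G_i>\eps_g/\rho_i$ for all $i<k$.
\begin{enumerate}
\item Let $\phi$ be quadratic, and take $\omega=0$, $\lambda_0=0$, and $\rho_i=\rho$. Then
\[
G_k\le(Q/\rho)^n(615\rho)^k\,G_0.
\]
\item Let the Hessian be $L_2$-Lipschitz, and take \eqref{eq:liphess}, \eqref{eq:init}, and $\rho_i=1/(2000\sqrt{i+1})$. Then, for an absolute constant $C$,
\[
G_k\le k^{-k/4}\,G_0\qquad\text{provided that }k\ge C\Big(n\ln(2nQ)+L_2\sqrt{\Delta_0/\beta^3}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
All iterations $i<k$ are regular. In case~1 this is because \eqref{eq:model} holds everywhere, and in case~2 it follows from Proposition~\ref{prop:loc}. By \eqref{eq:gG}, $3\eps_g/\|g_i\|\le5\rho_i$. Proposition~\ref{prop:dil} with $\nu=12\beta\rho_k$ gives $\prod_{i<k}t_i\le(Q/\rho_k)^n$. Multiplying the inequalities in Proposition~\ref{prop:one}(4), we get
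\begin{equation}\label{eq:product}
G_k\le G_0\,(Q/\rho_k)^n\prod_{i<k}123\max\{5\rho_i,\lambda_i/\mu_i\}.
\end{equation}
This proves case~1, where $\lambda_i=0$.

In case~2, a successful iteration with $\lambda_i=800\,\omega(r_i)>\beta$ has $\mu_i\le1600L_2r_i$. It therefore reduces $r_i$ by at least $\beta/(32000L_2)$. Together with Proposition~\ref{prop:loc}, this shows that at most
\[
J=\log_2(3200Q)+32000L_2r_0/\beta
\]
successful iterations have $\lambda_i>\beta$. Once $\lambda_i\le\beta$, we have $\omega(r_i)=L_2r_i$ and $\mu_i\le2\beta$. Each later success then multiplies $r_i$ and $\lambda_i$ by at most $39/40$.

At most $n\ln(Q/\rho_i)$ of the first $i$ iterations are unsuccessful. Choose an integer $K=O(n\ln(2nQ)+L_2r_0/\beta)$ such that
\[
n\ln(Q/\rho_i)+J\le i/2\quad\text{and}\quad e^{-i/80}\le5\rho_i\qquad\text{for all }i\ge K.
\]
For $K\le i<k$ we then have $\lambda_i/\mu_i\le e^{-i/80}\le5\rho_i$, so the $i$th factor in \eqref{eq:product} is at most $(i+1)^{-1/2}$. The earlier factors are at most $123$. For $k\ge4K$ it follows that
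\[
G_k/G_0\le e^{k/2}\,123^{k/4}\,(k/4)^{-3k/8}.
\]
This is at most $k^{-k/4}$ once $k$ exceeds an absolute constant.
\end{proof}

Under multiplicative noise, the schedule in case~2 makes the number of samples per call grow linearly in $k$. The schedule does not depend on $Q$ or $n$.

\section{Lower Bounds}\label{sec:lower}

We consider methods that use only gradient estimates. Each call returns a vector $g$ with $\|g-\nabla\phi(x)\|\le\rho\|g\|$, for a fixed $\rho\in(0,1/2]$. There is no bias $\eps_g$ and no failure probability. After $T$ calls the method outputs a point $\hat x$. Its \emph{relative gap} is $(\phi(\hat x)-\phi^*)/(\phi(0)-\phi^*)$. The proofs are in Appendices~\ref{app:lbq} and~\ref{app:lbg}.

\begin{theorem}[Quadratics]\label{thm:lbq}
Fix a deterministic method that makes $T$ calls.
\begin{enumerate}
\item There are a quadratic with Hessian $I$ and an oracle for which the relative gap is at least $\frac1{16}(\rho/40)^{2T}$.
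\item Let $n\ge9$, $Q\ge(n/\rho)^{20}$, and $T\le\frac{n\ln Q}{20\ln(40/\rho)}$. There are a strongly convex quadratic with condition number at most $Q$ and an oracle for which the relative gap is at least $1/2$.
\end{enumerate}
\end{theorem}

In this setting one call per estimate suffices in Algorithm~\ref{alg}. For $\rho\le1/2000$ we have $615\rho\le\rho^{1/7}$, and the relative gap of $x_k$ is at most $Q(G_k/G_0)^2$ when $x_0=0$. Theorems~\ref{thm:fast}(1) and~\ref{thm:lbq} therefore match. For such $\rho$, with $n\ge9$ and $Q\ge(n/\rho)^{20}$, the deterministic complexity of reaching a relative gap $\eps\le1/4$ is
\[
\Theta\Big(\frac{n\ln Q+\ln(1/\eps)}{\ln(1/\rho)}\Big).
\]

The next result explains why Theorem~\ref{thm:sc} needs a term such as $W_\eps$.

\begin{theorem}[General functions]\label{thm:lbg}
There are absolute constants $c,C>0$ with the following property. Let $d\ge3$, $n=d^2$, and $Q=(C/\rho)^{4d}$. For every randomized method that makes at most $2^d$ calls, there are a function satisfying Assumptions~\ref{as:smooth} and~\ref{as:sc} with $L/\beta\le Q$ and an oracle for which the relative gap is at least $c$ with probability at least $1/2$.
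\end{theorem}

For fixed $\rho$, the number $2^d$ is a positive power of $Q$, while $n=O(\ln^2Q)$. With exact gradients, a cutting-plane method would need only polylogarithmically many calls on these problems.

\section{Conclusion}

Curvature can be learned without CRNs from gradients of constant relative accuracy. In the bounds of \cite{MWX}, this replaces the size of the Hessian by its variation, and it gives a non-asymptotic superlinear rate when the Hessian is Lipschitz and the accuracy increases slowly. The additive cost $n\ln Q$ is optimal for deterministic gradient methods on ill-conditioned quadratics. We have shown that some power of $\omega/\beta$ is necessary, but we have not determined the best one. Our lower bounds do not cover methods that also use accurate function values. We also do not know whether the logarithmic number of calls per iteration can be made constant.

\appendix

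\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

Drop the index $k$ and write $x^+=x+s$. By \eqref{eq:gG} and $\lambda\ge800\,\omega(r)$, we have $\xi\le1/400$. By construction, $\mu\|s\|\le2\|g\|$ and $(B+\lambda I)s=-\eta g$ for some $\eta\in[0,1]$. If $\eta<1$, then $\mu\|s\|=2\|g\|$. In all cases
\begin{equation}\label{eq:resid}
g^+-g+\lambda s=e-\eta g,
\end{equation}
so $\|g^+\|\le(3+\theta)\|g\|$. The errors of $g$ and $g^+$ are therefore at most $\xi\|g\|$ and $\xi(3+\theta)\|g\|$.

\smallskip\noindent\emph{Claim 1.} Add these two errors to the model error $\omega(r)\|s\|\le\xi\|g\|$. The sum is $\zeta$. Also $\zeta\ge25\rho\|g\|\ge\frac{25}2\rho\mu\|s\|$.

\smallskip\noindent\emph{Claim 2.} If $\theta>1/8$, then $\theta/(5+\theta)>1/41$.

\smallskip\noindent\emph{Claim 3.} Put $m=\beta$ in the strongly convex case and $m=-\omega$ in the nonconvex case. Then $\phi-\frac m2\|\cdot\|^2$ is convex, $\lambda+m\ge0.99\mu$, and $\lambda+m/2\ge\mu/2$. If $\eta<1$, then
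\[
\|\nabla\phi(x^+)-\nabla\phi(x)+\lambda s\|\ge(\lambda+m)\|s\|\ge1.98\|g\|.
\]
But by \eqref{eq:resid} the left side is at most $(1+\theta+5\xi)\|g\|<1.2\|g\|$. Hence $\eta=1$, and \eqref{eq:resid} and \eqref{eq:gG} give
\begin{equation}\label{eq:prox}
\|\nabla\phi(x^+)+\lambda s\|\le(\theta+4\xi)\|g\|\le0.15\,G.
\end{equation}
With $a=\mu\|s\|$, we obtain $G_{k+1}\le a+0.15G$ and
\[
\phi(x^+)-\phi(x)\le\ip{\nabla\phi(x^+),s}-\tfrac m2\|s\|^2\le\frac{0.15Ga-a^2/2}{\mu}.
\]
Since $\mu_{k+1}\ge\mu/2$,
\[
\mu(V_{k+1}-V_k)\le0.15Ga-\frac{a^2}2+\frac{(a+0.15G)^2}4-\frac{G^2}8
=-\Big(\frac a2-0.225G\Big)^2-0.06875\,G^2 ,
\]
which is at most $-G^2/16$. In the strongly convex case this argument did not use \eqref{eq:model}.

\smallskip\noindent\emph{Claim 4.} For an unsuccessful iteration, this is Claim~2. For a successful one, the definition of $t$ gives $\theta\le16\xi t$. By \eqref{eq:prox},
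\[
G_{k+1}\le(\theta+4\xi+2\lambda/\mu)\|g\|\le23\max\{\xi,\lambda/\mu\}\,tG.
\]
This completes the proof. \qed

\section{Proof of Corollary~\ref{cor:adapt}}\label{app:adapt}

Fix $\xi_k=1/400$ and $N=\lceil n\ln(161Q)\rceil+1$. Run Algorithm~\ref{alg} in blocks, starting from $\lambda=L$. Each block resets $B=0$ and $P=I$ and holds $\lambda$ fixed. It ends after $N$ successful iterations (a \emph{good} block) or after $N$ unsuccessful ones (a \emph{bad} block), whichever comes first. Halve $\lambda$ after a good block and double it after a bad one. A block has fewer than $2N$ iterations.

Consider the blocks whose last iterate precedes $T_\eps$. The proof of \eqref{eq:contract} does not use \eqref{eq:model} and allows $\lambda$ to be halved after a success. Doubling $\lambda$ only reduces $V$. Thus $r=8\sqrt{V/\beta}$ is nonincreasing and lies in $[r_\eps,r_0]$, with $r_0$ as in \eqref{eq:init}. Let $r$ and $r'$ be its values at the start and end of a block.

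If $\lambda\ge800\,\omega(r)$, all iterations of the block are regular, as in Proposition~\ref{prop:loc}, and the formula for $\xi_k$ gives $1/400$. By Proposition~\ref{prop:dil}, the block is good. Hence $\lambda\le3200L$ throughout, and bad blocks outnumber good ones by at most $12$. There are three kinds of good block.
\begin{itemize}
\item Suppose that $\lambda>\max\{\beta,1600\,\omega(r)\}$. Every later block with parameter $\lambda/2$ is good, so the value $\lambda$ never recurs. There are $O(\ln(2Q))$ such blocks.
\item Suppose that $\beta+\omega(r')<(\beta+\omega(r))/2$. There are at most $\log_2(3Q)$ such blocks.
\item Every other good block has $\mu\le3200(\beta+\omega(r'))$. By \eqref{eq:contract},
\[
N\le\frac{20\mu}\beta\ln\frac r{r'}\le64000\int_{r'}^r\Big(1+\frac{\omega(u)}\beta\Big)\frac{du}u .
\]
\end{itemize}
Summing, and adding one final block, gives $T_\eps=O(N\ln(2Q)+\ln(r_0/r_\eps)+W_\eps)$. \qed

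\section{Proof of Theorem~\ref{thm:lbq}}\label{app:lbq}

We use a resisting oracle \cite{NY}. It repeats its answer at a repeated query point, and it is exact at points that are never queried.

\begin{lemma}\label{lem:slab}
Let $\mathcal W$ be a convex body and $\ell$ an affine function. There are a number $\hat\ell$ and a convex body $\mathcal W'\subseteq\mathcal W$ such that $\operatorname{vol}\mathcal W'\ge\frac\rho{40}\operatorname{vol}\mathcal W$ and $|\ell-\hat\ell|\le\frac\rho4|\hat\ell|$ on $\mathcal W'$.
\end{lemma}
\begin{proof}
This is clear for constant $\ell$. Otherwise let $p(t)$ be the fraction of $\mathcal W$ on which $\ell>t$. After a change of sign, $p(0)\ge1/2$. The function $p$ is continuous, and it is log-concave by the Brunn--Minkowski inequality. Choose $t>0$ with $p(t)=p(0)/2$. Then $p(2t)\le p(0)/4$, so $\ell\in[t,2t]$ on at least $1/8$ of $\mathcal W$. Split $[t,2t]$ into $\lceil4/\rho\rceil\le5/\rho$ equal intervals, keep the heaviest, and let $\hat\ell$ be a point in it.
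\end{proof}

\noindent\emph{Part 1.} Let $\phi(x)=\frac12(x_1-w)^2+\frac12\sum_{i>1}x_i^2$, starting from $w\in\mathcal W=[1,2]$. At a query $x$, shrink $\mathcal W$ by Lemma~\ref{lem:slab} with $\ell(w)=x_1-w$, and answer $(\hat\ell,x_2,\dots,x_n)$. The final interval has length at least $(\rho/40)^T$, and one of its endpoints is at least half that far from $\hat x_1$. Since $\phi(0)\le2$, the claim follows.

\smallskip\noindent\emph{Part 2: the instance.} Let $m=n-1$ and $M=Q/4$. For an orthonormal basis $u_1,\dots,u_m$ of $\R^m$, define the following version of Nesterov's chain \cite{Nes}:
\[
h(z)=\tfrac12\|z\|^2+\tfrac{m^2}2\sum_{i<m}\ip{u_i-u_{i+1},z}^2-\ip{u_1,z}.
\]
Then $I\preceq\nabla^2h\preceq5m^2I$. Evaluating at $\frac1m\sum_iu_i$ shows that its minimum satisfies $h^*\le-1/(2m)$. For $\|w\|\le\rho/5$, let
\[
\phi(a,z)=\tfrac M2(a-\ip{w,z})^2+h(z).
\]
Its Hessian lies between $\frac12I$ and $2MI$, and $\phi(0)=0$ and $\phi^*=h^*$.

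The oracle maintains a convex body $\mathcal W$ of candidates for $w$, initially the ball of radius $\rho/5$. It also maintains a subspace $S\subseteq\operatorname{span}(u_1,\dots,u_{2k})$ of dimension $k$, having fixed only $u_1,\dots,u_{2k+1}$. Initially $k=0$. Any vector can be added to $S$ by fixing two more basis vectors, and $\nabla h$ is determined on $S$.

Suppose that $1\le k\le m/4$ and $z\in S$. Since $\ip{u_{2k+1},z}=0$, the Cauchy--Schwarz inequality gives
\[
h(z)\ge\frac{m^2}{4k}\ip{u_1,z}^2-\ip{u_1,z}\ge-\frac1{4m}.
\]
The final bound also holds for $k=0$. So, for $z\in S$,
\begin{equation}\label{eq:hard}
h(z)-h^*\ge|h^*|/2,\qquad \|\nabla h(z)\|^2\ge2(h(z)-h^*)\ge1/(2m).
\end{equation}

\noindent\emph{The answers.} Put $\eta=\rho/(80m^3)$. At a query $(a,z)$, shrink $\mathcal W$ by Lemma~\ref{lem:slab} with $\ell(w)=a-\ip{w,z}$. Answer $g=(M\hat\ell,\hat g)$, where $\hat g$ is chosen as follows.
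\begin{itemize}
\item If $\rho M|\hat\ell|\ge10m^2(1+\|z\|)$, let $\hat g=0$.
\item Otherwise, first add $z$ to $S$ if $\operatorname{dist}(z,S)>\eta(1+\|z\|)$. Then let $\hat g=\nabla h(\bar z)$, where $\bar z$ is the projection of $z$ onto $S$.
\end{itemize}
For every remaining $w$,
\[
\|g-\nabla\phi(a,z)\|\le M|\ell-\hat\ell|+M|\ell|\,\|w\|+\|\hat g-\nabla h(z)\|\le\tfrac\rho2M|\hat\ell|+\|\hat g-\nabla h(z)\|.
\]
In the first case, the last term is at most $5m^2(1+\|z\|)\le\frac\rho2M|\hat\ell|$. In the second, $\|\bar z\|\le1+\|\hat g\|$ and \eqref{eq:hard} give
\[
1+\|z\|\le2(1+\|\bar z\|)\le8m\|\hat g\|.
\]
The last term is then at most $40m^3\eta\|\hat g\|=\frac\rho2\|\hat g\|$. So the answers are admissible as long as $k\le m/4$.

\smallskip\noindent\emph{The dimension of $S$.} Let $z_1,\dots,z_k$ be the vectors added so far, and put $\hat z_i=z_i/(1+\|z_i\|)$. Each $\hat z_i$ is at distance more than $\eta$ from the span of its predecessors. On $\mathcal W$, each $\ip{w,\hat z_i}$ lies in an interval of length at most $5m^2/M$. The projection of $\mathcal W$ onto $S$ therefore has volume at most $(5m^2/(M\eta))^k$.

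The volume of the unit ball in dimension $m-k$ is at most $m^k$ times that in dimension $m$. Comparing $\mathcal W$ with the initial ball, we obtain
\[
\Big(\frac\rho{40}\Big)^T\le\Big(\frac{5m^2}{M\eta}\cdot\frac{5m}\rho\Big)^k=\Big(\frac{2000m^6}{\rho^2M}\Big)^k\le M^{-k/2},
\]
where the last step uses $Q\ge(n/\rho)^{20}$ and $n\ge9$. Since $m\ge8n/9$ and $\ln M\ge0.9\ln Q$, the bound on $T$ gives $k\le m/8$ throughout.

Finally, add the $z$-component of the output to $S$. The dimension is still at most $m/4$. Complete the basis and choose any $w\in\mathcal W$. By \eqref{eq:hard}, the relative gap is at least $1/2$. \qed

\section{Proof of Theorem~\ref{thm:lbg}}\label{app:lbg}

We nest problems along a binary tree. Noise hides each node's information until a stiffer problem at a child is solved, and each node requires two such solves. Below, $C$ denotes absolute constants.

\smallskip\noindent\emph{One node.} Fix a smooth radial cutoff $\psi$ on $\R^d$, with a profile independent of $d$, equal to $1$ for $\|w\|\le1/2$ and to $0$ for $\|w\|\ge1$. Put $b_u(w)=-\ip{u,w}\psi(w)$. Choose an absolute constant $\varrho\le1/128$ such that $|b_u|$, $\|\nabla b_u\|$, and $\|\nabla^2b_u\|$ are at most $1/8$ whenever $\|u\|\le32\varrho$. Let $\mathcal P$ be a maximal $8\varrho$-separated subset of the ball of radius $32\varrho$. Comparing volumes gives $|\mathcal P|\ge4^d$.

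A node has two \emph{secrets} $u,v\in\mathcal P$, and functions
\[
a(w)=b_u(w)+\varrho^2b_v\big((w-u)/\varrho\big),\qquad f(w)=\tfrac12\|w\|^2+a(w).
\]
The function $a$ is supported in the unit ball, and $|a|$, $\|\nabla a\|$, and $\|\nabla^2a\|$ are at most $1/4$. So $f$ is $\frac34$-strongly convex, and its minimizer is $u+\varrho v$.

We say that $w$ \emph{hits} $u$ if $\|w-u\|<3\varrho$, and hits $v$ if $\|w-u-\varrho v\|<3\varrho^2$. A hit of $v$ implies $\|w-u\|<\varrho$. A miss of $v$ implies $\|\nabla f(w)\|\ge2\varrho^2$. A given $w$ hits at most one candidate for $u$ and, given $u$, at most one candidate for $v$.

Call $\{\varrho<\|w-u\|<3\varrho\}$ the \emph{shell}. Let $\chi(w)\in[0,1]$ be a fixed smooth function of $\|w-u\|$ that equals $1$ outside the shell and vanishes near $\|w-u\|=2\varrho$.

\smallskip\noindent\emph{The function.} Take a complete binary tree with $d$ levels, and draw all secrets independently and uniformly from $\mathcal P$. Let $\eta=c_0\rho$, for a small absolute constant $c_0$. A point $x=(x_1,\dots,x_d)\in(\R^d)^d$ determines a path, which starts at the root with scale $\sigma_1=1$. At the level-$j$ node, whose data we index by $j$, set
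\[
w_j=x_j/\sigma_j,\qquad\sigma_{j+1}=\eta\sigma_j\chi_j(w_j).
\]
Stop if $j=d$ or $\sigma_{j+1}=0$. Otherwise move to the right child if $\|w_j-u_j\|<2\varrho$, and to the left child if not. Summing along the path, define
\[
F(x)=\tfrac12\|x\|^2+\sum_j\sigma_j^2a_j(w_j).
\]
This function is continuous. It is smooth where all $x_j\ne0$, because the $j$th term vanishes when $\sigma_j\le\|x_j\|$.

At such a point, differentiate along a direction $\dot x$ and put $\Lambda_j=\dot\sigma_j^2+\sigma_j|\ddot\sigma_j|$. The map $(\sigma,x_j)\mapsto\sigma\chi(x_j/\sigma)$ is at most $\sigma$, with first derivatives bounded by $C$ and second derivatives bounded by $C/\sigma$. Hence $\Lambda_1=0$ and
\[
\Lambda_{j+1}\le C\eta^2(\Lambda_j+\|\dot x_j\|^2),\qquad\text{so}\qquad\sum_j\Lambda_j\le C\eta^2\|\dot x\|^2 .
\]
The second derivative of $\sigma_j^2a_j(x_j/\sigma_j)$ has absolute value at most
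\[
\tfrac14\|\dot x_j\|^2+C|\dot\sigma_j|\,\|\dot x_j\|+C\Lambda_j\le\tfrac38\|\dot x_j\|^2+C\Lambda_j .
\]
For small $c_0$ we get $\frac12I\preceq\nabla^2F\preceq\frac32I$. The excluded set has codimension at least two, so every segment is a limit of segments that avoid it. By continuity, $F-\frac14\|x\|^2$ and $\frac34\|x\|^2-F$ are convex. Thus $F$ is $\frac12$-strongly convex and has a $\frac32$-Lipschitz gradient.

Let $M=\eta^{-2}$ and $\phi(y)=F(y_1,My_2,\dots,M^{d-1}y_d)$. Its condition number is at most $3M^{2d-2}\le\eta^{-4d}$. We describe queries in the $x$ coordinates. The $j$th block of the gradient is $\nabla_j\phi=M^{j-1}\nabla_jF$.

\smallskip\noindent\emph{The oracle.} Beyond the end of the path, $\nabla_jF=x_j$. On the path,
\[
\nabla_jF=\sigma_j\nabla f_j(w_j)+R_j,
\]
where $R_j$ comes from the dependence of the later scales on $x_j$. It vanishes unless $w_j$ is in the shell. For $l>j$, the $l$th term of $F$ has $\sigma_l$-derivative at most $C\sigma_l\le C\eta^{l-j}\sigma_j$, and $\|\nabla_j\sigma_l\|\le(C\eta)^{l-j}$. So $\|R_j\|\le C\eta^2\sigma_j$. Points in the shell miss $v_j$, and therefore, for small $c_0$,
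\begin{equation}\label{eq:block}
\|\nabla_jF\|\ge\varrho^2\sigma_j\ \text{ if $w_j$ misses $v_j$},\qquad\|R_j\|\le C\eta^2\|\nabla_jF\|\ \text{ always}.
\end{equation}

Call a level $j<d$ on the path \emph{masked} if $w_j$ is outside the shell and $w_{j+1}$ misses $v_{j+1}$. The oracle returns the block $M^{j-1}x_j$ at masked levels and beyond the path. At the other levels it returns $M^{j-1}\sigma_j\nabla f_j(w_j)$.

At a masked level, $\sigma_{j+1}=\eta\sigma_j$. By \eqref{eq:block}, the error there is at most $M^{j-1}\sigma_j\le\eta\varrho^{-2}\|\nabla_{j+1}\phi\|$. At other levels it is at most $C\eta^2\|\nabla_j\phi\|$. For small $c_0$, the total error is at most $\frac\rho2\|\nabla\phi\|$, and hence at most $\rho\|g\|$.

\smallskip\noindent\emph{One secret per call.} We use a sequential coupling of the kind in \cite{WS}. Order the secrets of each subtree recursively: first the left subtree, then the node's $u$, then the right subtree, and last the node's $v$. There are $2(2^d-1)>2^d$ secrets, and the root's $v$ is last.

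Fix the method's random bits. Consider a simulation that answers call $k$ by the rules above, but treats every secret of index at least $k$ as missed. We claim that the $k$th simulated answer depends only on the first $k$ secrets. By induction, the query depends only on the first $k-1$, and so do its simulated path and masks. It remains to consider the secrets used at an unmasked level.
\begin{itemize}
\item If $u_j$ is missed, the block uses only $u_j$. At an internal node, the left child's $v$ is hit, and it immediately precedes $u_j$. At a leaf, $u_j$ either is the first secret or immediately follows the $u$ of the last ancestor where the path turned right. That secret is hit.
\item If $u_j$ is hit and $w_j$ is in the shell, the block uses only $u_j$.
\item If $u_j$ is hit and $\|w_j-u_j\|\le\varrho$, the block may also use $v_j$. Its predecessor is the right child's $v$, or $u_j$ at a leaf. That secret is hit.
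\end{itemize}
Secrets that are hit in the simulation have index below $k$, which proves the claim.

The simulated answer equals the real answer to the same query unless a secret treated as missed is in fact hit. At each level it suffices to check $u_j$ if its index is at least $k$, and $v_j$ otherwise. A checked secret of index at least $k$ is independent of the first $k-1$ secrets, so it is hit with probability at most $4^{-d}$. Likewise, the simulated output hits the root's $v$ with probability at most $4^{-d}$. The real output therefore misses the root's $v$ with probability at least
\[
1-(d\,2^d+1)4^{-d}\ge1/2 .
\]

On this event, \eqref{eq:block} and smoothness give an optimality gap of at least $\varrho^4/3$. The initial gap is at most $1$, because $|F(x)-\frac12\|x\|^2|\le\frac12$. Averaging over the secrets gives one instance on which the relative gap is at least $c=\varrho^4/3$ with probability at least $1/2$. \qed

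\end{document}
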